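# Pure Exploration with Heavy-Tailed Payoffs: Optimal Sample Complexity under Independent and Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification among $K$ arms whose payoffs have a bounded $p$-th moment, where $p\in(1,2]$. Yu et al. (2018) stated a sample complexity of order $H\log(K/\delta)$, where $H$ is essentially the sum of the gaps raised to the power $-p/(p-1)$. We determine the optimal order for every $K$, every gap vector and every $\delta\le 0.1$. There are three results. First, for independent payoffs and $p<2$, one algorithm needs only $O(K+H\log(1/\delta))$ samples, and this is optimal on every instance with slack in the moment bound. Neither the gap entropy nor the iterated logarithm of the Gaussian problem appears. Second, under martingale noise both terms return, and we prove matching upper and lower bounds for all $p\in(1,2]$. Third, for independent payoffs and $p<2$, we deduce fixed-budget guarantees without a $\log K$ factor.

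## 1 Introduction

In pure exploration of Multi-Armed Bandits (MAB), a learner samples arms sequentially and must name the arm with the largest mean. Most of the theory assumes sub-Gaussian noise. Payoffs such as network delays and financial returns can have much heavier tails, and possibly no variance.

Yu et al. (2018) studied this problem under a bounded $p$-th moment and martingale noise. With $q=p/(p-1)$, gaps $\Delta_k$ and raw moment bound $B$, their main fixed-confidence theorem states that

$$\sum_{k}\big(20B^{1/p}/\Delta_k\big)^{q}\log(2K/\delta) \tag{1}$$

samples suffice. Agrawal et al. (2020) later found the optimal constant for a fixed independent instance as $\delta\to0$. That limit does not give the cost at a fixed $\delta$ when arms are many or gaps are small. For Gaussian arms this cost was settled only recently. It includes a *gap entropy* and an iterated logarithm (Aronow et al., 2026; Yao et al., 2026).

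We settle the heavy-tailed question, and the answer depends on the noise model. A fixed distribution has to share its $p$-th moment among all scales, so for $p<2$ its estimation errors are summable over scales. Martingale noise can spend the whole moment again at each scale. Two difficulties arise. For the upper bound, different arms may be noisy at different scales, and a union bound over arms is too expensive. For the lower bound, we need noise that hides a gap $\Delta$ for $\Delta^{-q}$ pulls, for all $\Delta$ at once. Our contributions are as follows.

- For independent payoffs and $p<2$, we give an algorithm whose sample complexity is optimal up to a factor depending only on $p$.
- For martingale noise and $p\in(1,2]$, we determine the optimal sample complexity for every gap vector. One algorithm attains it up to an additive two-arm term, which we prove unavoidable.
- We derive consequences for the fixed-budget setting.

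## 2 Preliminary and Related Work

This section fixes notation, states the two noise models and reviews earlier results.

### 2.1 Notations

At time $t$ an algorithm plays $a_t\in[K]$ and observes $\pi_t=\mu(a_t)+\xi_t$. The $\sigma$-field $\mathcal F_{t-1}$ contains the past and the algorithm's randomness, so it determines $a_t$. The algorithm stops after $T$ pulls, of which $N_k$ go to arm $k$, and returns $\mathsf{Out}$.

In the analysis we index the arms so that $\mu(1)>\mu(2)\ge\dots\ge\mu(K)$. Thus $\mathsf{Opt}=1$ and $\Delta_k=\mu(1)-\mu(k)$. We write $q=p/(p-1)\ge2$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $p$. Unless stated otherwise they do not degenerate as $p\uparrow2$. Throughout, $\delta\in(0,0.1]$.

### 2.2 Assumptions and Problem Definition

The parameters $p\in(1,2]$ and $\sigma>0$ are known.

1. **Model M (martingale noise).** Payoff laws may depend on the history, subject to $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\xi_t|^p\mid\mathcal F_{t-1}]\le\sigma^p$.
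2. **Model I (independent payoffs).** In addition, each pull of arm $k$ is an independent draw from a fixed law $\nu_k$.

Model M is the model of Yu et al., with the moment bound read conditionally, as their martingale argument requires. A raw moment bound $B$ gives $\sigma=2B^{1/p}$. An algorithm is *$\delta$-correct* on a model if, on every instance, it stops almost surely and $\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]\le\delta$.

For $k\ge2$ define the hardness

$$h_k=\frac1{\log(1+(\Delta_k/\sigma)^q)},\qquad H=\sum_{k\ge2}h_k .$$

Then $(\sigma/\Delta_k)^q\le h_k\le1+(\sigma/\Delta_k)^q$. Let $g(\Delta)$ be the least integer $j\ge0$ with $2^j>(\sigma/\Delta)^q$, and call $g_k=g(\Delta_k)$ the *group* of arm $k$. Following Chen and Li (2016), put

$$G_j=2^j\,|\{k\ge2:g_k=j\}|,\qquad G=\sum_jG_j,\qquad \mathrm{Ent}=\sum_{j:G_j>0}\frac{G_j}G\log\frac G{G_j}.$$

We have $G\le K+2H$ and $\mathrm{Ent}\le\log K$. The two complexities in this paper are

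$$\Gamma_{\rm I}=K+H\log(1/\delta),\qquad \Gamma_{\rm M}=\Gamma_{\rm I}+G\cdot\mathrm{Ent}.$$

### 2.3 Related Work

For bounded payoffs, Even-Dar et al. (2002) introduced successive and median elimination. Karnin et al. (2013) replaced the $\log K$ factor by an iterated logarithm for each arm. One such term is necessary for Gaussian arms (Farrell, 1964). Chen and Li (2016) conjectured that gap entropy accounts for the remaining cost, and Chen et al. (2017) nearly proved this. Aronow et al. (2026) and Yao et al. (2026) completed the proof. Their upper bounds need independent sub-Gaussian or Gaussian payoffs, and their lower bounds are Gaussian.

For heavy tails, Bubeck et al. (2013) analyzed regret using truncated means and medians of means. Bhatt et al. (2022) sharpened Catoni's estimator under infinite variance and applied it to best arm identification. Agrawal et al. (2020) obtained the exact asymptotic constant under a raw moment bound. Our results are uniform in $K$, the gaps and $\delta$, but we do not optimize constants. Table 1 compares the guarantees.

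**Table 1:** Fixed-confidence guarantees, with constants omitted. Here $\Lambda=h_2\log\log(16+h_2)$.

| work | payoffs | sample complexity | matching lower bound |
|---|---|---|---|
| Yu et al. (2018) | $p$-th moment | stated as (1); see Remark 2 | none |
| Agrawal et al. (2020) | independent, $p$-th raw moment | exact multiple of $\log(1/\delta)$ | fixed instance, $\delta\to0$ |
| Aronow et al.; Yao et al. (2026) | Gaussian ($q=2$) | $\Gamma_{\rm M}+\Lambda$ | yes |
| this paper | Model I, $p<2$ | $\Gamma_{\rm I}$ | every instance with slack |
| this paper | Model M, $p\le2$ | $\Gamma_{\rm M}+\Lambda$ | $\Gamma_{\rm M}$ for all gaps; $\Lambda$ along a sequence of gaps |

We borrow several tools:

- elimination against a reference arm, from Karnin et al. (2013);
- growing stages with confidence proportional to work, from Chen et al. (2017);
- parallel simulation, from Chen and Li (2015);
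- the split into hard and easy arms across stages, and the relabelling argument for the entropy lower bound, from Aronow et al. (2026) and Yao et al. (2026);
- charging a stage penalty only when few arms remain, from Yao et al. (2026).

The main new ingredients are the error accounting over nested active sets in Theorem 1(i) and the ladder arms of Lemma 3.

## 3 Algorithms and Analyses

We begin with an estimator and a single elimination round. We then give two fixed-confidence algorithms, their guarantees and the lower bounds. The fixed-budget consequences come last.

### 3.1 Empirical Estimations of Expected Payoffs

For an integer *level* $r$, define the radius

$$\varepsilon_r=64\sigma\,2^{-r/q}\quad(r\ge0),\qquad \varepsilon_r=16\sigma\,4^{2^{-r}}\quad(r<0).$$

Then $\varepsilon_{r+1}\le2^{-1/q}\varepsilon_r$ for all $r$. Negative levels handle gaps much larger than $\sigma$. We often use $1-2^{-x}\ge x/2$ for $x\in[0,1]$.

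Let $\ell$ satisfy $\ell\min(1,2^r)\ge1$, and put $n=\lceil\ell\min(1,2^r)\rceil$. The estimator $\mathrm{Est}(k,r,\ell)$ draws $2n+1$ fresh blocks of $\max(1,2^r)$ payoffs from arm $k$ and returns the median of the block averages. It uses at most $5\ell2^r$ pulls. We call it *accurate* if it is within $\varepsilon_r$ of $\mu(k)$.

**Lemma 1.** *There are deterministic numbers $u_{k,r}\le1/16$ such that, given the past, $\mathrm{Est}(k,r,\ell)$ is inaccurate with probability at most $u_{k,r}e^{-\ell}$. In Model I with $p<2$, they can be chosen so that, for every $k$,*

$$\sum_{r\in\mathbb Z}u_{k,r}\le\kappa:=1+q+\frac p{2-p}.$$

*Proof.* Call a block bad if its average is more than $\varepsilon_r$ from $\mu(k)$. Suppose each block is bad with conditional probability at most $u$. Then the median is inaccurate with probability at most $\binom{2n+1}{n+1}u^{n+1}\le u(4u)^n$.

For $r<0$, Markov's inequality allows $u_{k,r}=\sigma/\varepsilon_r=4^{-2^{-r}}/16$. This gives $(4u)^n\le4^{-\ell}$.

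For $r\ge0$, let $y=2^r\varepsilon_r=64\sigma2^{r/p}$ and $\varphi(z)=\min(z^2,|z|)\le|z|^p$. Split each $\xi_i$ according to whether $|\xi_i|\le y$, and center both parts conditionally. Apply Chebyshev's inequality to the sum of the small parts and Markov's inequality to the sum of the large parts, each at $y/2$. Given the past, the block is bad with probability at most

$$4\sum_{i\in\text{block}}\mathbb E\,\varphi(\xi_i/y)\le4\cdot64^{-p}\le1/16 .$$

Hence $(4u)^n\le4^{-\ell}$ again. In Model M we take $u_{k,r}=1/16$.

In Model I we take $u_{k,r}=4\cdot2^r\,\mathbb E\varphi(z2^{-r/p})$, where $z=|\xi|/(64\sigma)$ and $\xi$ is the noise of arm $k$. For $z>0$ put $x_r=2^r/z^p$. Then

$$\sum_r2^r\varphi(z2^{-r/p})=z^p\sum_r\min\big(x_r^{1/q},\,x_r^{-(2-p)/p}\big)\le z^p\Big(2q+\frac{2p}{2-p}\Big).$$

Finally, $4\,\mathbb Ez^p\le1/16$, and the negative levels contribute less than $1$. □

The summability is a quantitative form of a classical argument of Baum and Katz (1965).

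For a set $S$ of at least two arms, $\mathrm{Round}(S,r,\ell)$ has three steps.

1. Set $R_0=S$. For $i=0,1,\dots$, while $|R_i|>1$, compute $\mathrm{Est}(k,r+\lfloor i/2\rfloor,\ell+i)$ for each $k\in R_i$. Keep the $\lceil|R_i|/2\rceil$ arms with the largest estimates as $R_{i+1}$. Let $a$ be the last arm left.
2. Compute the *reference* $\theta=\mathrm{Est}(a,r,|S|\ell)$.
3. Compute $\hat\mu(k)=\mathrm{Est}(k,r,\ell)$ for each $k\in S$. *Flag* $k$ if $\hat\mu(k)<\theta-3\varepsilon_r$.

We say the reference is *high* if $\theta>\mu(1)+\varepsilon_r$. We say arm $k$ *slips* if $\hat\mu(k)<\mu(k)-\varepsilon_r$.

**Lemma 2.** *A round uses at most $130|S|\ell2^r$ pulls. Given the past, the following hold.*

*(a) The reference is high with probability at most $e^{-|S|\ell}\max_{k\in S}u_{k,r}$. Given everything observed before its estimate in Step 3, arm $k$ slips with probability at most $u_{k,r}e^{-\ell}$.*

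*(b) An arm with $\Delta_k\le\varepsilon_r$ is flagged only if it slips or the reference is high.*

*(c) If $1\in S$, an arm $k\in S$ with $\Delta_k>(8q+5)\varepsilon_r$ is flagged with probability at least $1-e^{-\ell}/2$.*

*Proof.* Since $|R_i|\le2|S|2^{-i}$ whenever $|R_i|>1$, Step 1 costs at most $10|S|\ell2^r\sum_i(1+i)2^{-i/2}\le120|S|\ell2^r$. The other two steps cost at most $10|S|\ell2^r$.

Part (a) follows from Lemma 1. For (b), if neither event occurs, then $\hat\mu(k)\ge\mu(1)-2\varepsilon_r\ge\theta-3\varepsilon_r$.

For (c), consider phase $i$ of Step 1. The best remaining mean drops by more than $2\varepsilon_{r+\lfloor i/2\rfloor}$ only if a fixed best arm of $R_i$ has an inaccurate estimate, or all kept arms do. By Markov's inequality this has probability at most $3e^{-\ell-i}/16$. So, except with probability $0.3e^{-\ell}$,

$$\mu(1)-\mu(a)\le\frac{4\varepsilon_r}{1-2^{-1/q}}\le8q\varepsilon_r .$$

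Except with further probability $e^{-\ell}/8$, both $\theta$ and $\hat\mu(k)$ are accurate. In that case $\hat\mu(k)<\mu(1)-(8q+4)\varepsilon_r\le\theta-3\varepsilon_r$. □

### 3.2 Pure Exploration with Fixed Confidence

#### 3.2.1 Description of the Algorithms

Each algorithm has a parameter $L\ge2$ and starts at level $r_0=-\lfloor\log_2L\rfloor$. Algorithm 1 uses the same confidence parameter in every round, and this parameter does not depend on $K$.

**Algorithm 1** (Model I, $p<2$)

1. Set $L=\log(4\kappa/\delta)$, $S=[K]$ and $r=r_0$.
2. While $|S|>1$: run $\mathrm{Round}(S,r,L)$, delete flagged arms one at a time as long as more than one arm remains, and increase $r$ by one.
3. Return the remaining arm.

Algorithm 2 doubles a budget $W$ from stage to stage. Each stage tries to find two finalists and then compares them. The integer $\tau_0\ge0$ is a tuning parameter, with default value $0$.

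**Algorithm 2** (Model M)

Set $D=\lceil q\log_2(8q+5)\rceil$ and $L=D+8\log(40/\delta)$. For stages $\tau=1,2,\dots$ do the following.

1. Set $W=2^\tau$, $\gamma_\tau=(3+|\tau-\tau_0|)^{-2}$, $S=[K]$ and $r=r_0$. Define $f(w)=w\,(L+\log(1+W/w))$.
2. While $|S|>2$:
   - Put $w_r=|S|2^r$. If $\sum_{s=r_0}^rf(w_s)>W$, go to the next stage.
   - Run $\mathrm{Round}(S,r,f(w_r)/w_r)$. Delete flagged arms one at a time as long as more than two arms remain. Increase $r$ by one.
3. *Duel.* Let $\ell^*=L+\log(1/\gamma_\tau)$, and let $r^*$ be the largest integer with $\ell^*2^{r^*}\le W$. Compute $\mathrm{Est}(k,r^*,\ell^*)$ for both arms. If the estimates differ by more than $3\varepsilon_{r^*}$, return the arm with the larger one. Otherwise go to the next stage.

To control expectations, we run copies $j=1,2,\dots$ of the chosen algorithm with $\delta_j=\delta8^{-j}$ in place of $\delta$. Copy $j$ makes its $i$-th pull at time $2^{j-1}(2i-1)$, and the first answer is returned. We call this the *parallel version*.

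#### 3.2.2 Theoretical Guarantee

Say that an algorithm has *sample complexity $N$* on an instance if $\mathbb P[\mathsf{Out}=\mathsf{Opt},\,T\le N]\ge1-\delta$ and $\mathbb E[T]\le N$.

**Theorem 1.**

*(i) For $p<2$, the parallel version of Algorithm 1 is $\delta$-correct on Model I. On every instance it has sample complexity*
$$N\lesssim K+H\log(\kappa/\delta).$$

*(ii) For $p\le2$, the parallel version of Algorithm 2 is $\delta$-correct on Model M. On every instance it has sample complexity*
$$N\lesssim\Gamma_{\rm M}+h_2\log\log(16+h_2).$$

*(iii) For any given gap vector, $\tau_0$ can be chosen in each copy so that $N\lesssim\Gamma_{\rm M}$ on all instances of Model M with those gaps, in any order. The algorithm remains $\delta$-correct on all of Model M.*

*Proof.* Steps 1–4 analyze a single copy. Step 5 treats the parallel version.

**Step 1: how long arms survive.** Put $\eta=e^{-L}$ and $\rho_1=\infty$. For $k\ge2$ let

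$$\rho_k=\min\{r\ge r_0:\varepsilon_r<\Delta_k\},\qquad r_k=\rho_k+D .$$

Lemma 2(b) applies to arm $k$ when $r_0\le r<\rho_k$, and Lemma 2(c) applies when $r\ge r_k$.

For every $r$ we have $\log(1+(\varepsilon_r/\sigma)^q)\le64^q2^{-r}$. For $r<0$ this follows from $1+(16\cdot4^x)^q\le(1+64^q)^x$ with $x=2^{-r}$. Taking $r=\rho_k-1$ when $\rho_k>r_0$ gives $2^{\rho_k}\le2^{r_0}+2\cdot64^qh_k$. Since $L2^{r_0}<2$, the sum $V=\sum_{k\ge2}2^{r_k}$ satisfies

$$LV\lesssim K+LH. \tag{2}$$

Consider a run of Algorithm 1, or one stage of Algorithm 2. Say round $r$ *opens* if the while loop is entered at level $r$, and let $S_r$ be the active set then. If round $r$ opens, every arm flagged earlier has been deleted. Hence Lemma 2(c) gives

$$\mathbb P[\text{round $r$ opens and }1,k\in S_r]\le(\eta/2)^{r-r_k}\qquad(r\ge r_k). \tag{3}$$

Let $v_r=2^r|\{k\ge2:r_k\ge r\}|$. Let $Z_r=2^r|\{k\in S_r\setminus\{1\}:r_k<r\}|$ if round $r$ opens with $1\in S_r$, and let $Z_r=0$ otherwise. Then

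$$|S_r|2^r\le2v_r+2Z_r\ \text{ if round $r$ opens with }1\in S_r,\qquad \mathbb EZ_r\le\sum_{k\ge 2:\,r_k<r}2^{r_k}\eta^{r-r_k}. \tag{4}$$

**Step 2: Algorithm 1.** By Lemma 2(a,b), arm 1 is ever flagged with probability at most

$$\eta\sum_ru_{1,r}+\mathbb E\sum_{r\text{ opens}}\eta^{|S_r|}\sum_{k\in S_r}u_{k,r}.$$

The first term is at most $\kappa\eta$. For the second, note that the active sets are nested. So on each sample path, all rounds with $|S_r|=s$ involve the same $s$ arms. By Lemma 1, these rounds together contribute at most $s\kappa\eta^s$, however many of them there are. Since $\sum_{s\ge2}s\eta^s\le\eta$, arm 1 is ever flagged with probability at most $2\kappa\eta$.

Next, $\sum_rv_r\le2V$, and (4) gives $\mathbb E\sum_rZ_r\le2\eta V$. Therefore, with probability at least $1-2\kappa\eta-2\eta\ge1-\delta$, arm 1 is never flagged and $\sum_rZ_r\le V$. On this event the algorithm returns arm 1 within $130L\cdot6V\lesssim K+H\log(\kappa/\delta)$ pulls.

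**Step 3: Algorithm 2 errs with probability at most $\delta/4$.** Since $\sum_\tau\gamma_\tau\le1$, all duel estimates are accurate except with probability $\eta$. Let $\mathcal B_\tau$ be the event that stage $\tau$ returns a wrong arm although its duel estimates are accurate. On $\mathcal B_\tau$, arm 1 is deleted before the duel.

We condition on the history at the start of stage $\tau$. The executed rounds, with parameters $\ell_r=f(w_r)/w_r$, satisfy on every path

$$e^{-\ell_r}\le\eta w_r/W,\qquad\sum_rw_r\le W. \tag{5}$$

Put $Q_n=\sum_{k>n}2^{\rho_k}$, and let $n=n(\tau)$ be the least $n\ge1$ with $Q_n\le2W$. We prove the two bounds

$$\mathbb P[\mathcal B_\tau]\le\eta^{n/4},\qquad\mathbb P[\mathcal B_\tau]\le(n+1)Q_n/W. \tag{6}$$

*First bound.* By (5) and Lemma 2, arm 1 is flagged in the stage with probability at most $\eta$. This settles $n\le4$, so let $n>4$.

Take any weights $x_k\in[0,1]$ with total $X$, and let $Y$ be the sum of $x_k$ over all slips in the stage. By (5), the conditional means of the increments of $Y$ add up to at most $\eta X$ on every path. The exponential supermartingale gives $\mathbb Ez^Y\le e^{(z-1)\eta X}$ for $z\ge1$. Taking $z=1/(2\eta)$ yields

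$$\mathbb P[Y\ge X/2]\le(2e\eta)^{X/2}.$$

Apply this twice, with $x_k=\mathbb 1_{[k\le n]}$ and with $x_k=2^{\min(\rho_k,\rho_n)-\rho_n}$. Both totals are at least $n$, because $\rho_k$ is nonincreasing in $k$. Also, by (5), a high reference occurs in some round with $|S_r|\ge n/2$ with probability at most $\eta^{n/2}$. These three events have total probability at most $3(2e\eta)^{n/2}\le\eta^{n/4}$.

Suppose none of them occurs and the duel is reached. More than $n/2>2$ arms of $[n]$ never slip. By induction and Lemma 2(b), these arms are active in rounds $r_0,\dots,\rho_n$. So all those rounds are executed, and none has a high reference. Every arm $k$ that never slips is then active in round $\min(\rho_k,\rho_n)$. The second choice of weights now gives

$$\sum_rw_r>\frac12\sum_k2^{\min(\rho_k,\rho_n)}\ge\frac{Q_{n-1}}2>W,$$

which contradicts (5).

*Second bound.* If $2^{\rho_n}\le W$, then $n\ge2$ and $Q_n=Q_{n-1}-2^{\rho_n}>W$, so the bound is trivial.

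Otherwise, on $\mathcal B_\tau$ the loser $k$ of the duel has $\Delta_k>\varepsilon_{r^*}$. Hence $2^{\rho_k}\le2^{\max(r^*,r_0)}\le W$, and so $k>n$. Thus arm 1 was flagged in a round with $S_r\not\subseteq[n]$. In such a round $|S_r|\le(n+1)|S_r\setminus[n]|$. By (5) and (3),

$$\mathbb P[\mathcal B_\tau]\le\frac{\eta(n+1)}W\sum_{k>n}\sum_r2^r\,\mathbb P[r\text{ opens},\ 1,k\in S_r]\le\frac{3\cdot2^D\eta\,(n+1)Q_n}W .$$

Since $3\cdot2^D\eta\le1$, this proves (6).

*Summing over stages.* Take the geometric mean of the two bounds in (6). The stages with $n(\tau)=n$ have $W\ge Q_n/2$, so $\sum\sqrt{Q_n/W}\le5$ over these stages. Using $\eta^{1/8}\le\delta/40$, the error probability is at most

$$\eta+5\sum_{n\ge1}\sqrt{n+1}\,\eta^{n/8}\le\eta+8\eta^{1/8}\le\delta/4 .$$

**Step 4: the cost of Algorithm 2.** Fix a stage. With $f(0)=0$, the function $f$ is increasing and concave, hence subadditive. For $\lambda\in(0,1]$,

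$$f(\lambda w)\le\lambda\big(1+L^{-1}\log(1/\lambda)\big)f(w)\le\sqrt\lambda\,f(w).$$

Let $V_j=2^j|\{k\ge2:r_k=j\}|$ and $F=\sum_jf(V_j)$. Since $v_r=\sum_{j\ge r}2^{r-j}V_j$, we get $\sum_rf(v_r)\le4F$. By (4) and Jensen's inequality, $\mathbb E\sum_rf(Z_r)\le2\sqrt\eta\,F$.

So, except with probability $2\eta+2\sqrt\eta\le\delta/2$, all of the following hold: arm 1 is never flagged in the stage, any duel estimates are accurate, and $\sum_{r\text{ opens}}f(w_r)\le10F$. On this event the stage returns arm 1, provided that

$$10F\le W\qquad\text{and}\qquad\ell^*2^{r_2}\le W. \tag{7}$$

Indeed, the first condition prevents the stage from being abandoned. The second gives $r^*\ge r_2$, so $\Delta_2>5\varepsilon_{r^*}$.

To bound $F$, use $1+W/V_j\le(V/V_j)(1+W/V)$ and $\log(1+x)\le3+x/20$. These give

$$F\le(L+3)V+\sum_jV_j\log(V/V_j)+W/20 .$$

Let $A=\lceil6q\rceil$. Then $\varepsilon_{g_k+A}<\Delta_k$, so $b_k:=g_k+A+D-r_k\ge0$. The numbers

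$$\omega_r=\sum_{j\ge r-A-D}\frac{G_j}G\,2^{r-j-A-D-1}\qquad(r\in\mathbb Z)$$

sum to one, and $\omega_{r_k}\ge2^{-b_k-1}G_{g_k}/G$. Gibbs' inequality gives

$$\sum_jV_j\log\frac V{V_j}\le\sum_{k\ge2}2^{g_k+A+D-b_k}\Big(\log\frac G{G_{g_k}}+(b_k+1)\log2\Big)\le2^{A+D}G\,(\mathrm{Ent}+1).$$

Together with (2), this shows $F\le C\Gamma_{\rm M}+W/20$. Also $L2^{r_2}\le LV$ and $2^{r_2}\lesssim1+h_2$. Hence (7) holds once

$$W\ge C\big(\Gamma_{\rm M}+(1+h_2)\log(3+|\tau-\tau_0|)\big). \tag{8}$$

For $\tau_0=0$, write $W=(1+h_2)y$ with $y\ge1$. Then $\log(3+\tau)\le\log(3+\log_2(1+h_2))+\log(1+\log_2y)$. So (8) holds for some $W\lesssim\Gamma_{\rm M}+h_2\log\log(16+h_2)$.

For $\tau_0=\lceil\log_2(C'\Gamma_{\rm M})\rceil$ with $C'$ large, (8) holds at $\tau=\tau_0$.

A stage costs at most $140W$ pulls, so all stages up to budget $W$ cost at most $280W$. Together with Step 3, this shows that a single copy returns arm 1 within the claimed number of pulls with probability at least $1-\delta$.

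**Step 5: the parallel version.** For the analysis, let every copy continue after another has answered. Each copy pulls at deterministic times. By the tower property, its payoffs satisfy the model's assumptions relative to its own history.

Copy $j$ therefore errs with probability at most $\delta_j$. It stops within $CjN$ of its own pulls with probability at least $1-\delta_j$, where $N$ is the claimed bound at confidence $\delta$. The total error is at most $\delta/7$, and $\mathbb P[T>Cj2^jN]\le\delta8^{-j}$ for every $j$. This gives the high-probability bound, the bound on $\mathbb E[T]$ and almost sure stopping.

In (iii), copy $j$ has $\tau_0=O(1+\log j)$. On an instance with other gaps, (8) then gives the same tail bound with a finite instance-dependent $N$. So the algorithm stops almost surely there too. □

#### 3.2.3 Lower Bounds

We use the standard change-of-measure inequality (Kaufmann et al., 2016). Let $\mathbb P,\mathbb Q$ be the laws of a run on two instances. Let $\mathcal E\subseteq\{T<\infty\}$ be determined at the stopping time. Then

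$$\mathrm{kl}(\mathbb P[\mathcal E],\mathbb Q[\mathcal E])\le\mathcal K:=\mathbb E_{\mathbb P}\sum_{t\le T}\mathrm{KL}\big(\mathbb P[\pi_t\in\cdot\mid\mathcal F_{t-1}]\,\big\|\,\mathbb Q[\pi_t\in\cdot\mid\mathcal F_{t-1}]\big), \tag{9}$$

where $\mathrm{kl}$ is the binary relative entropy. For history-dependent payoffs, (9) follows from the chain rule and data processing at time $\min(T,n)$, on letting $n\to\infty$. The algorithm need not stop under $\mathbb Q$. In particular,

$$\mathbb P[\mathcal E]\ge1/2\quad\Longrightarrow\quad\mathbb Q[\mathcal E]\ge e^{-2\mathcal K}/4. \tag{10}$$

By scaling, take $\sigma=1$. Recall that $A=\lceil6q\rceil$ and $D=\lceil q\log_2(8q+5)\rceil$. For $d>0$ with $g(d)\ge A+2$, put $m(d)=g(d)-A$. Put $m(0)=\infty$. For $s\ge2$ let

$$y_s=2^{s/p}/8,\qquad\alpha_s=2^{-s},\qquad\beta_s=8d\,2^{s/q}.$$

Then $y_s\alpha_s\beta_s=d$, and $\beta_s\le\frac14\,2^{-(m(d)-s)/q}$ for $s\le m(d)$.

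The *ladder arm* $P_d$ has a state $s$, equal to $2$ plus the number of positive payoffs it has produced. Its next payoff has the following law.

| state | $+y_s$ | $-y_s$ | $0$ |
|---|---|---|---|
| $s<m(d)$ | $\alpha_s$ | $\alpha_s(1+\beta_s)$ | remaining mass |
| $s=m(d)$ | $0$ | $\alpha_s\beta_s$ | remaining mass |

Its conditional mean is always $-d$. Its conditional raw $p$-th moment is at most $\frac94 8^{-p}\le2^{-p}$, so it belongs to Model M. The arm climbs through the scales and stays at the one that matches its gap.

**Lemma 3.** *Consider an instance whose best arm has mean $0$ and in which arm $k$ is $P_d$, with $d>0$. Write $m=m(d)$.*

*(a) Replace arm $k$ by $P_{d'}$, where $m(d')>m$. This contributes at most $q+6\cdot2^{-m}\,\mathbb EN_k$ to $\mathcal K$.*

*(b) An algorithm that is $\delta$-correct on Model M stops with the state of arm $k$ in $[m-D,m]$ with probability at least $5/8$.*

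*Proof.* Each pull in a state $s<m$ leaves that state with probability $\alpha_s$. So the expected number of pulls in state $s$ is at most $1/\alpha_s$.

(a) We have $d'<d$. In each state $s\le m$, the arm $P_{d'}$ gives probability at least $\alpha_s$ to each of the three outcomes. We bound KL by the $\chi^2$ divergence.

For $s<m$, the three probabilities differ by at most $0$, $\alpha_s\beta_s$ and $\alpha_s\beta_s$. So one pull costs at most $2\alpha_s\beta_s^2$, and these states contribute at most $\sum_{s<m}2\beta_s^2\le q$.

For $s=m$, the probabilities differ by at most $\alpha_m$, $\alpha_m$ and $2\alpha_m$. So one pull costs at most $6\alpha_m$.

(b) The state never exceeds $m$. Consider an alternative instance in which arm $k$ uses $1-\beta_s$ in place of $1+\beta_s$ while $s<m-D$, and pays the constant $d$ afterwards. Its conditional mean is $+d$, so it is the best arm.

Couple the two runs. They separate before arm $k$ reaches state $m-D$ with probability at most

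$$\sum_{s<m-D}2\beta_s\le q2^{-D/q}\le1/8 .$$

Under the alternative, the original best arm is returned with probability at most $\delta$. So under the original instance, it is returned while arm $k$ is below state $m-D$ with probability at most $\delta+1/8$. The event in the lemma therefore has probability at least $1-2\delta-1/8\ge5/8$. □

**Theorem 2.** *Let $p\in(1,2]$.*

*(i) Every algorithm that is $\delta$-correct on Model I has $\mathbb E[T]\gtrsim\Gamma_{\rm I}$ on every instance of Model I whose central $p$-th moments are at most $(\sigma/2)^p$.*

*(ii) For every algorithm that is $\delta$-correct on Model M and every gap vector, some instance of Model M with these gaps, in some order, has $\mathbb E[T]\gtrsim\Gamma_{\rm M}$.*

*(iii) For every algorithm that is $\delta$-correct on Model M, there are two-armed instances with $h_2\to\infty$ on which $\mathbb P[T>c\,h_2\log\log h_2]>1/8$.*

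*Proof.* (i) Fix $k\ge2$. As in Bubeck et al. (2013) and Agrawal et al. (2020), we add a distant atom. Define $\alpha$ by $\alpha/(1-\alpha)=(8\Delta_k)^q$. Let $\nu_k'$ be the mixture of $\nu_k$, with weight $1-\alpha$, and the point mass at $\mu(k)+2\Delta_k/\alpha$. Its mean is $\mu(1)+\Delta_k$.

A Bernoulli$(\alpha)$ variable has central $p$-th moment at most $2\alpha(1-\alpha)$. By Minkowski's inequality, the central $L^p$ norm of $\nu'_k$ is at most

$$\frac12+\frac{2\Delta_k}\alpha\big(2\alpha(1-\alpha)\big)^{1/p}\le\frac12+4\Delta_k\Big(\frac{1-\alpha}\alpha\Big)^{1/q}=1 .$$

So replacing $\nu_k$ by $\nu'_k$ gives an instance of Model I with best arm $k$. Moreover,

$$\mathrm{KL}(\nu_k\|\nu_k')\le\log\big(1+(8\Delta_k)^q\big)\le8^q/h_k .$$

By (9) and $\mathrm{kl}(1-\delta,\delta)\ge\frac12\log(1/\delta)$, we get $\mathbb EN_k\ge8^{-q}h_k\log(1/\delta)/2$.

The event $\{N_k=0,\ \mathsf{Out}=1\}$ has the same probability under both instances, hence at most $\delta$. So also $\mathbb EN_k\ge1-2\delta$. Summing over $k$ proves (i).

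(ii) Part (i), applied to constant payoffs, gives an instance with these gaps and cost $\gtrsim\Gamma_{\rm I}\gtrsim G$. It therefore suffices to find an instance with these gaps on which $G\cdot\mathrm{Ent}\lesssim G+\mathbb E[T]$.

Let $\nu$ be the instance in which arm $k$ is $P_{\Delta_k}$ if $k\ge2$ and $g_k\ge A+2$. Every other arm $k$ pays the constant $-\Delta_k$. Let the algorithm first permute the labels uniformly at random. It remains $\delta$-correct and is now equivariant under relabelling. Its cost on $\nu$ is the original algorithm's average cost over the relabellings of $\nu$. So it suffices to treat this symmetrized algorithm, and we may assume its cost is finite.

In each nonempty group $j\ge A+2$, choose an arm $k_j$ with the fewest expected pulls, and put $x_j=2^{-j}\,\mathbb EN_{k_j}$. For the other nonempty groups put $x_j=0$. Then $\sum_jG_jx_j\le\mathbb E[T]$.

Fix $x\ge0$, and let $J$ be the set of nonempty groups $j\ge A+2$ with $x_j\le x$. We bound $|J|$. Assume $J\neq\emptyset$ and put $i=\min J$. Let $\nu^i$ be $\nu$ with arm $k_i$ replaced by $P_0$. For $j\in J\setminus\{i\}$, let $\nu^j$ be $\nu$ with arm $k_j$ replaced by $P_0$ and arm $k_i$ replaced by $P_{\Delta_{k_j}}$. These instances have two best arms, and we do not use correctness on them.

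By Lemma 3(a), the divergence from $\nu$ to $\nu^j$ satisfies $\mathcal K\le2q+12\cdot2^Ax$ for every $j\in J$. By Lemma 3(b) and (10), under $\nu^j$ the algorithm stops with the state of $k_j$ in $[j-A-D,\,j-A]$ with probability at least $e^{-C(1+x)}$.

Swapping the labels $k_i$ and $k_j$ turns $\nu^j$ into $\nu^i$. So under the single instance $\nu^i$, for every $j\in J$, the algorithm stops with the state of $k_i$ in $[j-A-D,\,j-A]$ with probability at least $e^{-C(1+x)}$. A state lies in at most $D+1$ of these intervals. Hence $|J|\le(D+1)e^{C(1+x)}$.

Adding the at most $A+2$ remaining groups, at most $e^{C_1(1+x)}$ nonempty groups have $x_j\le x$. The $n$-th smallest $x_j$ therefore satisfies $e^{-C_1(1+x_j)}\le1/n$. With $C_2=2C_1+1$, it follows that $\sum_je^{-C_2(1+x_j)}\le1$. Gibbs' inequality gives

$$G\cdot\mathrm{Ent}\le C_2\sum_jG_j(1+x_j)\le C_2\big(G+\mathbb E[T]\big).$$

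(iii) For each $j\ge A+2$ choose $d_j$ with $g(d_j)=j$. Let arm 1 pay $0$, and let arm 2 be $P_{d_j}$. Suppose that $\mathbb P[T\le x2^j]\ge7/8$ on these instances for all $j\in[n,2n]$, where $n\ge A+2$.

By Lemma 3(b), with probability at least $1/2$ the algorithm stops by time $x2^j$ with the state of arm 2 in $[j-A-D,\,j-A]$. Replace arm 2 by $P_0$, and apply (10) to the run truncated at time $x2^j$. Here $\mathcal K\le q+6\cdot2^Ax$, and the new instance does not depend on $j$. Counting overlaps as in (ii) gives $n\le(D+1)e^{C(1+x)}$.

This fails for $x=c\log n$ when $c$ is small and $n$ is large. Since $h_2\asymp2^j$, the claim follows. □

**Remark 1.** Theorems 1(i) and 2(i) show that, for each fixed $p<2$, the complexity of Model I is $\Gamma_{\rm I}$. Theorems 1(iii) and 2(ii) show that, for every gap vector, the optimal worst-case cost in Model M is of order $\Gamma_{\rm M}$. Theorem 2(iii) shows that no single algorithm can drop the extra term in Theorem 1(ii).

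**Remark 2.** The proof of Theorem 2(iii) uses only instances whose conditional raw moments are at most $1$. Hence no algorithm can satisfy (1) for all martingale noise. The argument for (1) in Yu et al. (2018) uses a fixed-time confidence interval at all times simultaneously. Theorem 1(ii) supplies the necessary correction, which involves only the smallest gap, and it replaces $\log K$ by $\mathrm{Ent}$.

### 3.3 Pure Exploration with Fixed Budget

A fixed-confidence algorithm can be cut off when its budget runs out. When $H$ is unknown, we try doubly exponential confidence levels, as in Balagopalan et al. (2026), but with unequal budgets.

**Corollary 1.** *Consider Model I with $p<2$ and a budget $T$.*

*(i) Given $\bar H\ge H$, some algorithm has $\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]\le10\kappa\exp(-(cT-K)/\bar H)$.*

*(ii) Given no information on the gaps, some algorithm has $\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]\le2\exp(-c'x/\log^2(e+x))$. Here $x=T/(K+H)$, and $c'>0$ may also depend on $\kappa$.*

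*Proof.* (i) Put $\delta=\kappa\exp(-(cT-K)/\bar H)$. If $\delta>0.1$, the claim is trivial. Otherwise, for small $c$, Step 2 of the proof of Theorem 1 shows that Algorithm 1 returns arm 1 within $T$ pulls with probability at least $1-\delta$.

(ii) For $i\ge1$, run Algorithm 1 with $\delta_i=e^{-2^i}/8$ for at most $\lfloor T/(2i^2)\rfloor$ pulls. Return the answer of the completed run with the largest $i$, or any arm if no run completes.

If $i^22^i\le c''x$ for a small $c''$ depending on $p$, then run $i$ has enough budget. The error is then at most $\sum_{i'\ge i}\delta_{i'}\le e^{-2^i}$. The largest such $i$ has $2^i\ge c'x/\log^2(e+x)$. If there is no such $i$, then $x$ is bounded and the claim is trivial for small $c'$. □

The truncated-mean algorithm of Yu et al. takes a lower bound $\underline\Delta$ on the gaps as input. With the same input, part (i) applies with $\bar H=K/\log(1+(\underline\Delta/\sigma)^q)$. It has neither their prefactor $K(K-1)$ nor their harmonic factor in the exponent.

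## 4 Examples

The results are theoretical, and we report no experiments. Two examples show how the bounds differ.

**The two models separate.** Take $2^{J-j}$ arms in group $j$, for $j=1,\dots,J$. Then $K=2^J$, $H\asymp J2^J$ and $\mathrm{Ent}=\log J$. Fix $\delta$ and $p<2$, and let $J$ grow. With $B^{1/p}\asymp\sigma$, expression (1) is of order $H\log K$. The optimal cost is of order $H\log\log K$ in Model M, and of order $H$ in Model I.

**The term $H\log\kappa$ is necessary as $p\uparrow2$.** Let $\sigma=1$, $p\in[3/2,2)$, $\delta<0.1$ and $J=\lfloor1/(2-p)\rfloor$. Take unit-variance Gaussian arms, with best mean $1$ and $4^{J-j}$ arms of gap $2^{-j}$ for $j=1,\dots,J$. Since $q-2\le2/J$, we have $H\asymp\sum_k\Delta_k^{-2}$.

An algorithm that is $\delta$-correct on Model I is $\delta$-correct on unit-variance Gaussian instances. By Theorem 1.1 of Aronow et al. (2026), its cost averaged over relabellings is at least an absolute constant times $\sum_k\Delta_k^{-2}$ times the Gaussian gap entropy. That entropy is $\log J$ here. So the cost is $\gtrsim H\log\kappa$ on some relabelling, which matches the dependence on $2-p$ in Theorem 1(i).

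## 5 Conclusion

We determined the order of the fixed-confidence sample complexity of best arm identification under a bounded $p$-th moment. For independent payoffs and $p<2$ it is $K+H\log(1/\delta)$, and one algorithm attains it without knowing the gaps. For martingale noise the gap-entropy term must be added, and adapting to unknown gaps costs one further two-arm term. The exact leading constants at fixed $\delta$ are not addressed here.
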